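# Minimax Channel Allocation at Every Priority Rank under Arbitrary Mobility: A Latent Contextual Bandit Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station that serves users of different priorities must learn, at every location, the channel with the $D$-th largest expected quality of experience (QoE). We study this problem with $S$ locations, $N$ channels, $K$ QoE contexts and at most $C$ unknown clusters of locations. Regret additive in $S$ and $N$ has so far been established only for $D=1$. We give a polynomial-time policy whose regret over $n$ slots is $\widetilde O(\sqrt{KC(S+N)n})$ for every rank, with no dependence on $D$. The bound holds for every trajectory that does not react to the allocations, and it needs neither balanced nor separated clusters. A lower bound matches it up to logarithmic factors at every rank when the clusters may vary with the context, and in particular when $K=1$. For uniform arrivals and a known number of equal clusters, we also obtain polylogarithmic regret that is additive in $S$ and $N$.**

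***Index Terms*—Latent bandits, Contextual bandits, Channel allocation, Prioritized access, User mobility, Minimax regret.**

## I. Introduction

Channel quality in a cellular network depends on where the user is, but many places share the same propagation conditions. A base station (BS) that pools observations over such a cluster can learn much faster than one that treats every place separately. However, the clusters are unlabelled, and users come and go on their own schedule. The BS must discover what can be pooled while it allocates channels.

Zhou et al. [1] cast this task as a latent contextual multi-armed bandit (LCMAB). To support prioritized access, their learner aims at the channel with the $D$-th largest mean. Their main result [1, Theorem 2] assumes uniform arrivals and equal cluster sizes. It states that at least one of two logarithmic bounds holds, one summed over locations and the other over clusters. It therefore still allows a cost for each of the $SN$ location-channel pairs.

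For $D=1$, one context and i.i.d. arrivals, the minimax regret is now known to be $\widetilde\Theta(\sqrt{C(S+N)n})$ [6], [7]. The optimal algorithm uses the fact that a larger mean is always better, so that a short list of winning channels can serve all locations. For $D>1$, a larger mean may be worse, and whether a channel has rank $D$ depends on all the other channels. Listing the top $D$ channels of every cluster may take $CD$ entries, which saves nothing when the target is the median.

We show that every rank has the same minimax rate, up to logarithmic factors. This paper makes three contributions.

1) We give a procedure that learns entire reward vectors from locations that may leave at any time. It needs $\widetilde O(C(S+N))$ measurements from locations that lack an accurate vector, even if clusters are arbitrarily close (Proposition 1).
2) We use it to obtain regret $\widetilde O(\sqrt{KC(S+N)n})$ for every rank and trajectory (Theorem 1), and we prove a matching lower bound (Theorem 2).
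3) Under the arrival and cluster-size assumptions of [1], and with $C$ known, we obtain a polylogarithmic bound with no per-location alternative (Theorem 3).

Section II reviews earlier work and Section III gives the model. Section IV treats a single accuracy. Section V proves the main theorem and the lower bound, Section VI treats balanced networks, and Section VII concludes.

## II. Related Works

Gai and Krishnamachari [3] gave a policy for learning the $D$-th best arm of a single bandit. Maillard and Mannor [2] introduced latent bandits, and [1] combines the two settings. For the best arm, Gentile et al. [4] analyzed online clustering under a separation condition. Pal et al. [5] obtained $\widetilde O(\sqrt{(S+N)n})$ for constant $C$ under uniform arrivals and incoherence conditions. Lee et al. [6] removed those conditions with the bound $\widetilde O(\sqrt{C^3(S+N)n})$.

The closest work is that of Lu and Zhang [7], who reached $\widetilde O(\sqrt{C(S+N)n})$ for $D=1$, i.i.d. arrivals and known $C$. Theorem 1 extends this rate to all ranks and trajectories, at the price of a high power of the logarithm. We know of no earlier bound additive in $S$ and $N$ for general $D$.

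Several of our ingredients come from earlier work. Assigning random arms to locations, and testing everywhere an arm on which two locations disagree, appear in [6]. Early stopping of probes and exploration rates proportional to the accuracy appear in [7], and similar rates are used for switching bandits [9]. Collaborative recovery of whole preference vectors was studied for binary probes in [8]. Lemma 1 adapts the girth argument for greedy spanners [10]. Lemma 3 is a soft form of the familiar device of charging the smaller side of a split, and was suggested by parallel greedy spanners [11].

## III. System Model

The horizon $n$ is known. In slot $t$ the BS sees a location $s_t\in[S]$ and a context $k_t\in[K]$, and allocates a channel $i_t\in[N]$, where $N\ge2$. It observes only that channel's reward. The reward is a fresh draw from a fixed distribution on $[0,1]$ with mean $\mu_{i_t,k_t,s_t}$.

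For each context, the locations split into at most $C\le S$ unknown *clusters*, and locations in one cluster have the same mean vector. The partition may depend on the context. A common partition, as in [1], is a special case.

The *trajectory* $(s_t,k_t)_{t\le n}$ is an arbitrary unknown sequence fixed in advance. By conditioning, this covers every mobility process that is independent of the reward noise and of the policy's randomness.

Context $k$ has a known target rank $D_k\in[N]$. Let $\theta_{k,s}$ be the $D_k$-th largest of $\mu_{1,k,s},\dots,\mu_{N,k,s}$, counted with multiplicity. The *gap* of channel $i$ is $|\mu_{i,k,s}-\theta_{k,s}|$, and the regret is

$$\mathcal R(n)=\mathbb E\sum_{t=1}^n|\mu_{i_t,k_t,s_t}-\theta_{k_t,s_t}|.$$

This is the Type 1 regret of [1], with the benchmark taken at the current location and context. It dominates their Type 2 regret.

Our policies run a separate copy for each context. In the algorithms and upper-bound proofs we therefore fix a context and consider only its slots. We write $D$ for its rank, and $\mu_c\in[0,1]^N$ and $\theta_c$ for the mean vector and target value of cluster $c$.

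TABLE I: Main Notations

| Notation | Definition |
|---|---|
| $\lambda$ | $\lceil\log_2(16SNn)\rceil$ |
| $r_\ell$ | $16^{-\ell}$ |
| $p_{(D)}$ | $D$-th largest entry of a vector $p$ |
| $[x]_J$ | point of the interval $J$ nearest to $x$, entrywise for vectors |
| $O(\cdot)$, $\widetilde O(\cdot)$ | hide absolute constants, and also powers of $\lambda$, respectively |

## IV. The Profile Learning Problem at a Single Accuracy

We first study an idealized problem. Fix an interval $J$, an accuracy $\varepsilon>0$ and an unknown vector $v_c\in J^N$ for each cluster. A *job* at a location of cluster $c$ measures one channel $i$. If the job ends, it returns a result in $J$ within $\varepsilon$ of $v_{c,i}$.

The schedule is set from outside. There are at most $n$ jobs, each location runs at most one at a time, and no two end simultaneously. A job may never end.

### A. The Library Algorithm

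A *library* keeps a list $A$ of *pilot* channels, a list $P$ of *profiles* in $J^N$, and a *pool* of records. Each location $s$ has a *signature* $x_s$, consisting of its results on an initial segment of $A$. All of these start empty, and $A$ and $P$ only grow.

A location is *stale* if its signature misses a pilot. Otherwise it is *matched* to the first profile $p$ satisfying

$$|p_a-x_{s,a}|\le65\lambda\varepsilon\quad\text{for all }a\in A,\tag{1}$$

and it is *unmatched* if there is none. Put $L=42\lambda N$ and $B=8\lambda L$.

**Algorithm 1: Library**

When a job starts at $s$:

1. If $s$ is stale, run a *pilot job* on its first missing pilot.
2. Otherwise measure a uniformly random channel $i$. This is a *survey job* if $s$ is unmatched, and a *check job* if $s$ is matched to a profile $p$.

When the job ends with result $y$:

3. For a pilot job, append $y$ to $x_s$.
4. A survey or check job is *void* if $A$ or $P$ changed while it ran. Discard it.
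5. For a non-void check job, append $i$ to $A$ if $|y-p_i|>133\lambda^2\varepsilon$.
6. For a non-void survey job, enter the record $(x_s,i,y)$ in the pool. Call a record *compatible* if its stored signature is within $2\varepsilon$ of $x_s$ on every pilot it covers. If at least $B$ records are compatible, remove the $B$ most recent of them as a *batch*.
7. Split a new batch, in order of entry, into $8\lambda$ *groups* of $L$ records. For each group, append a profile whose $i$-th entry is the lower median of the group's results on channel $i$. Use the midpoint of $J$ if there is no such result.

The library *reads* the channel and result of a check job in line 5, and those of a survey job in line 7. We assume that they affect neither the schedule nor other jobs before they are read. Hence, when they are read, the channels are independent and uniform given everything read earlier.

A location of cluster $c$ is *served* if it is matched to a profile $p$ with $\|p-v_c\|_\infty\le134\lambda^2\varepsilon$. A job is *unserved* if its location is not served when it starts.

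### B. Analysis of the Library

The first lemma will bound the number of pilots.

**Lemma 1.** Let $\mathcal V$ be a family of at most $2^\lambda$ vectors, and let $\gamma>0$. For $j=1,\dots,m$, let $u_j,w_j\in\mathcal V$ and a coordinate $a_j$ satisfy

$$|u_j(a_j)-w_j(a_j)|>2\lambda\gamma,\qquad |u_j(a_h)-w_j(a_h)|\le\gamma\quad\text{for all }h<j.$$

Then $m\le2|\mathcal V|$.

*Proof:* Form the multigraph on $\mathcal V$ with edges $\{u_j,w_j\}$. Suppose it has a cycle of length at most $2\lambda$, and let $j$ be the earliest edge of that cycle. Coordinate $a_j$ changes by at most $\gamma$ along each other edge, which contradicts the triangle inequality. So there is no such cycle.

If $m>2|\mathcal V|$, repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree at least three. From any of its vertices there are at least $3\cdot2^{\lambda-1}>|\mathcal V|$ non-backtracking walks of length $\lambda$. Their endpoints are distinct because there is no short cycle. This is impossible. ∎

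A group may mix several clusters. Write $c_e$ for the cluster of record $e$. Call a group with profile $p$ *representative* if every set $T$ of more than $2L/3$ of its records satisfies

$$\min_{e\in T}v_{c_e,i}-\varepsilon\le p_i\le\max_{e\in T}v_{c_e,i}+\varepsilon\quad\text{for all }i.\tag{2}$$

**Lemma 2.** With probability at least $1-1/n$, all groups are representative.

*Proof:* A group's membership is fixed before its channels are read. Fix $i$, and let $T^+$ consist of the $L/3$ records with the largest values $v_{c_e,i}$, breaking ties by order of entry. Let $U$ and $U'$ count the records on channel $i$ inside and outside $T^+$. Then

$$\Pr(U\ge U')\le\mathbb E\,2^{(U-U')/2}\le\exp\Big(-\frac{(3-2\sqrt2)L}{3N}\Big)\le2^{-3\lambda}.$$

Suppose $U<U'$. At least half of the results on channel $i$ are at least $p_i$, so one of these comes from outside $T^+$. Hence $v_{c_e,i}\ge p_i-\varepsilon$ for all $e\in T^+$. Every $T$ in (2) meets $T^+$, which gives the upper inequality. The lower one is symmetric. A union bound over two sides, $N$ channels and at most $n$ groups finishes the proof. ∎

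The pool never holds more than $B$ records of one cluster. Indeed, when a $B$-th record of that cluster enters, all $B$ are compatible, so a batch containing the new record is removed.

The next lemma shows that mixed batches cannot recur too often, although stored signatures are never updated.

**Lemma 3.** Suppose all groups are representative. Let $\mathcal G$ be a set of clusters, and let $Z$ count the jobs started at locations outside these clusters. The total number $W$ of batched records satisfies

$$W\le24\lambda B|\mathcal G|+6Z.$$

*Proof:* Put $\alpha=2^{1/8}$, and define

$$d_A(c,c')=\max_{a\in A}|v_{c,a}-v_{c',a}|,\qquad\Phi_A(c)=\sum_{c'}2^{-d_A(c,c')/(32\varepsilon)}.$$

The sum runs over all clusters, and $d_\emptyset=0$. The potential $\Phi_A(c)$ lies in $[1,C]$ and does not increase as $A$ grows. By the triangle inequality,

$$d_A(c,c')\le4\varepsilon\ \Longrightarrow\ \Phi_A(c)\ge\alpha^{-1}\Phi_A(c').\tag{3}$$

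Let $A_e$ be the pilot list when record $e$ enters. Its signature covers exactly $A_e$. Put $\phi_e=\Phi_{A_e}(c_e)$. Call $e$ *live* while the current list $A$ satisfies $\Phi_A(c_e)\ge\alpha^{-2}\phi_e$. A record that stops being live never becomes live again. Call a batched record $e$ *final* if, after its batch is formed, cluster $c_e$ enters no record while $e$ is live.

*Step 1: each cluster has at most $4\lambda B$ final records.* Classify its final records by $\lfloor\log_{\alpha^2}\phi_e\rfloor$. There are at most $1+4\log_2C\le4\lambda$ classes. When the last record of a class enters, all records of that class are live. Being final, none of them can have been batched already. They are thus in the pool together, so there are at most $B$ of them.

*Step 2: in half of the groups, live records stay close.* Fix a batch, and let $c^*$ be the cluster of its newest record. Compatibility gives $d_{A_e}(c_e,c^*)\le4\varepsilon$ for each of its records.

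For a group in this batch, let $A'$ and $A''$ be the lists of its first and last records. Call the group *stable* if $\Phi_{A''}(c^*)\ge\alpha^{-2}\Phi_{A'}(c^*)$. The groups are consecutive in time and the potential stays in $[1,C]$. So at most $4\log_2C$ groups are unstable, and at least $4\lambda$ are stable.

Take two records $e,f$ of a stable group that are both live at a later time, when the list is $A$. Liveness, (3) and stability give $\Phi_A(c_e)\ge\alpha^{-5}\Phi_{A'}(c^*)$, and likewise for $f$. Since $\alpha^8=2$,

$$\Phi_A(c_e)+\Phi_A(c_f)\ge\alpha^3\Phi_{A'}(c^*).\tag{4}$$

Suppose $d_A(c_e,c_f)>64\lambda\varepsilon$. For each cluster $c'$, one of $d_A(c_e,c')$ and $d_A(c_f,c')$ then exceeds $32\lambda\varepsilon$. The other is at least $d_{A'}(c^*,c')-4\varepsilon$, because $A'$ is contained in $A$, $A_e$ and $A_f$. Summing over $c'$ gives

$$\Phi_A(c_e)+\Phi_A(c_f)\le C2^{-\lambda}+\alpha\Phi_{A'}(c^*)\le\big(\alpha+\tfrac1{16}\big)\Phi_{A'}(c^*).$$

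This contradicts (4), since $\alpha+1/16<\alpha^3$. Therefore

$$d_A(c_e,c_f)\le64\lambda\varepsilon.\tag{5}$$

*Step 3: a stable group has at least $L/3$ final records.* Suppose not all its records are final. Consider the first moment after batching at which the cluster of one of its live records $e$ enters a new record.

If more than $2L/3$ of the group's records were then live, (2) and (5) would put its profile within $(64\lambda+1)\varepsilon$ of $v_{c_e}$ on every current pilot. The entering location would satisfy (1) for this profile. But that location was unmatched when its job started, and the lists have not changed since then. So at least $L/3$ records are no longer live. They are final, because we chose the first such moment.

Each batch thus contains at least $4\lambda L/3=B/6$ final records. At most $Z$ final records come from outside $\mathcal G$. By Step 1, $W/6\le4\lambda B|\mathcal G|+Z$. ∎

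**Proposition 1.** Fix a set $\mathcal G$ of clusters containing $S_{\mathcal G}$ locations in total. Let $X$ count the unserved jobs started at these locations, and let $Z$ count all jobs started elsewhere. For an absolute constant $c_0$,

$$\mathbb EX\le c_0\lambda^3\big(N|\mathcal G|+CS_{\mathcal G}\big)+7\,\mathbb EZ.$$

*Proof:* Assume $\mathcal G\ne\emptyset$, since otherwise $X=0$. Suppose a check job of cluster $c$ with profile $p$ appends channel $i$. Then $v_c$ and $p$ differ by at most $66\lambda\varepsilon$ on every earlier pilot, and by more than $132\lambda^2\varepsilon$ on $i$. There are at most $S+n\le2^\lambda$ clusters and profiles. By Lemma 1, the number $Y$ of pilots appended by jobs of $\mathcal G$ satisfies

$$Y\le2(|\mathcal G|+|P|)=2|\mathcal G|+2W/L.\tag{6}$$

Apply Lemma 3 and (6) to the set of all clusters. On the event of Lemma 2, this gives $|P|\le192\lambda^2C$ and $|A|\le386\lambda^2C$. The complementary event adds at most one to any expected count of jobs. We split $X$ into three parts.

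- *Pilot, void and unfinished jobs.* Each location has at most $|A|$ pilot jobs, $|A|+|P|$ void jobs and one unfinished job. The expected total is $O(\lambda^2CS_{\mathcal G})$.
- *Other survey jobs.* Each leaves a record that is batched or remains in the pool. There are at most $W+B|\mathcal G|$ of them.
- *Other unserved check jobs.* For each, some channel has $|p_i-v_{c,i}|>134\lambda^2\varepsilon$. When read, the job therefore appends a pilot with conditional probability at least $1/N$. By (6), the expected number of these jobs is at most $N\,\mathbb EY\le2N|\mathcal G|+\mathbb EW/6$.

Finally, $\mathbb EW\le24\lambda B|\mathcal G|+6\,\mathbb EZ+1$ and $B=336\lambda^2N$. Adding the three parts proves the claim. ∎

**Remark 1.** In the next section, mistakes at a coarse accuracy send locations to the wrong library at a finer one. The term $Z$ accounts for these visitors. Its coefficient is an absolute constant, which keeps the mistakes from compounding across accuracies.

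## V. The LCMAB Problem with Arbitrary Mobility

Measuring every channel precisely would cost too much regret. We therefore learn the means clipped to a shrinking window around the target value.

### A. Probing through a Window

Fix a center $z$, a radius $r\le1$, the window $J=[z-2r,z+2r]$ and an accuracy $\varepsilon\le r/3$. Put $m=2\lambda/\varepsilon^2$, which is an integer in all our uses.

A *probe* of channel $i$ plays $i$ at successive visits to one location. After $u$ plays with empirical mean $\bar y_u$, it stops if $u=m$ or $\operatorname{dist}(\bar y_u,J)\ge\sqrt{2\lambda/u}$. It returns $[\bar y_u]_J$.

For the analysis, give each slot $t$ and channel $i$ a table of $n$ independent rewards with the law of $(i,k_t,s_t)$. A probe started in slot $t$ draws from the corresponding table. Let $\Omega$ be the event that, for every table and every $u\le n$, the first $u$ entries average to within $\sqrt{2\lambda/u}$ of their mean. Hoeffding's inequality gives $\Pr(\Omega^c)\le2n^2Ne^{-4\lambda}\le1/n$.

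**Lemma 4.** On $\Omega$, consider a probe of channel $i$ in cluster $c$, and put $d=\operatorname{dist}(\mu_{c,i},J)$. Its result is within $\varepsilon$ of $[\mu_{c,i}]_J$. Its number of plays $u$ satisfies $(u-1)d^2\le8\lambda$, and its regret is at most $m(3r+|z-\theta_c|)$.

*Proof:* If the probe stops early, $\bar y_u$ and $\mu_{c,i}$ clip to the same endpoint. After $m$ plays they differ by at most $\varepsilon$, and clipping does not increase distances.

If $u\ge2$, the probe did not stop after play $u-1$, so $d\le2\sqrt{2\lambda/(u-1)}$. Hence $(u-1)d^2\le8\lambda$ and $(u-1)d\le\sqrt{8\lambda m}=2\varepsilon m$.

The gap of $i$ is at most $d+2r+|z-\theta_c|$, and the last play costs at most one. Since $1+2\varepsilon m\le3\varepsilon m\le rm$, the regret bound follows. ∎

### B. The Multi-Level Allocation Algorithm

The only tuning parameter is an integer $H$ with $1\le H\le\lambda$. For $1\le\ell\le H$, put

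$$\varepsilon_\ell=\frac{r_\ell}{268\lambda^2},\qquad m_\ell=\frac{2\lambda}{\varepsilon_\ell^2}=\frac{m_0}{r_\ell^2},\qquad\rho_\ell=\frac{r_\ell r_H}{m_0},\qquad\text{where }m_0=2\cdot268^2\lambda^5.$$

For each $z\in r_{\ell-1}\mathbb Z$ there is a library $(\ell,z)$, created when first needed. It has window $J=[z-2r_{\ell-1},z+2r_{\ell-1}]$, accuracy $\varepsilon_\ell$ and vectors $v_c=[\mu_c]_J$. A served location in this library has profile error at most $r_\ell/2$.

**Algorithm 2: Allocation of the $D$-th Best Channel**

At a visit to $s$, continue its running job if it has one. Otherwise the slot is *free*, and the BS proceeds as follows.

1. Set $z_0=0$ and $\mathcal N_0=[N]$.
2. For $\ell=1,\dots,H$, *reach* library $(\ell,z_{\ell-1})$. If $s$ is not matched there, leave the loop. Otherwise, with its profile $p$, let $z_\ell$ be a point of $r_\ell\mathbb Z$ nearest to $p_{(D)}$, and set
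$$\mathcal N_\ell=\{i\in\mathcal N_{\ell-1}:|p_i-p_{(D)}|\le r_\ell\}.$$
3. Choose a *default* channel from the last nonempty set $\mathcal N_\ell$.
4. Draw level $\ell$ with probability $\rho_\ell$, and no level with the remaining probability.
5. If the drawn level was reached, start a job in its library. The job occupies exactly $m_\ell$ visits to $s$, including this one. It probes the channel chosen by Algorithm 1 and fills any remaining visits with the default channel of line 3.
6. If no job starts, play the default channel.

Rewards from default plays are discarded. The computation per slot is polynomial in $S$, $N$ and $n$.

The duration of a job does not depend on its channel or rewards, and line 2 uses only pilots, profiles and signatures. Thus, once we fix reward tables in $\Omega$, every library satisfies the assumptions of Section IV.

### C. Regret Analysis

The *depth* of a free slot is the largest $h\in\{0,\dots,H\}$ such that levels $1,\dots,h$ are reached and the location is served at each of them.

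**Lemma 5.** Consider a free slot of depth $h$ in cluster $c$. Then $|z_\ell-\theta_c|\le r_\ell$ for $\ell\le h$, and $|z_\ell-\theta_c|\le4r_h$ for every later center that is computed. The default channel has gap at most $2r_h$.

*Proof:* We have $|z_0-\theta_c|\le r_0$. Suppose $1\le\ell\le h$ and $|z_{\ell-1}-\theta_c|\le r_{\ell-1}$. Then $\theta_c$ lies in the window, at distance at least $r_{\ell-1}$ from both ends. Clipping is monotone, so the $D$-th largest entry of $v_c$ is $\theta_c$. Order statistics are 1-Lipschitz in the maximum norm. Hence $|p_{(D)}-\theta_c|\le r_\ell/2$, and $|z_\ell-\theta_c|\le r_\ell$.

A channel of gap zero satisfies $|p_i-p_{(D)}|\le r_\ell$. Conversely, this inequality implies $|v_{c,i}-\theta_c|\le2r_\ell<r_{\ell-1}$. Such an entry is not clipped, so the channel's gap is at most $2r_\ell$. Thus $\mathcal N_h$ is nonempty and all its channels have gap at most $2r_h$, which is also true for $h=0$. The default channel belongs to $\mathcal N_h$.

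Finally, profiles lie in their windows, whose endpoints belong to $r_\ell\mathbb Z$. So $|z_\ell-z_{\ell-1}|\le2r_{\ell-1}$ always holds. For $\ell>h$ this gives $|z_\ell-\theta_c|\le r_h+2\sum_{j\ge h}r_j\le4r_h$. ∎

**Theorem 1.** Let $\delta=16^{-H}$. For all target ranks, all instances with at most $C$ clusters per context and all trajectories, Algorithm 2 satisfies

$$\mathcal R(n)=O\Big(\lambda n\delta+\frac{\lambda^9KC(S+N)}{\delta}\Big).\tag{7}$$

If $H$ is the least positive integer with $16^{-H}\le\lambda^4\sqrt{KC(S+N)/n}$, then

$$\mathcal R(n)=O\big(\lambda^5\sqrt{KC(S+N)n}\big).\tag{8}$$

*Proof:* The event $\Omega^c$ contributes at most one. Fix tables in $\Omega$ and a context with $n_k$ slots. Let $T_h$ be the expected number of its free slots of depth $h$.

*Cost of a free slot.* Charge each job's regret to the slot in which it starts. At depth $h$, Lemma 5 gives $|z_{\ell-1}-\theta_c|\le r_{\ell-1}+4r_h$ at every reached level. By Lemma 4, a level-$\ell$ job then costs at most $m_\ell(4r_{\ell-1}+6r_h)$, including its default plays. Since $\rho_\ell m_\ell=\delta/r_\ell$, the expected charge is at most

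$$2r_h+\sum_{\ell=1}^H\frac{\delta}{r_\ell}(4r_{\ell-1}+6r_h)\le9r_h+64H\delta.$$

The regret of this context is therefore at most

$$(64H+9)n_k\delta+9\sum_{\ell=1}^Hr_{\ell-1}T_{\ell-1}.\tag{9}$$

*Number of slots at each depth.* Put $F_\ell=\rho_\ell T_{\ell-1}$. Call cluster $c$ *native* to library $(\ell,z)$ if $|z-\theta_c|\le r_{\ell-1}$. This is a deterministic property, and each cluster is native to at most three libraries per level.

By Lemma 5, a slot of depth $\ell-1$ reaches a native library at level $\ell$, and its location is not served there. So $F_\ell$ is at most the expected number of unserved native jobs at level $\ell$.

A non-native job at level $\ell$ can start only at depth at most $\ell-2$. The expected number of these jobs is therefore at most

$$\rho_\ell\sum_{j=1}^{\ell-1}T_{j-1}=\sum_{j=1}^{\ell-1}16^{j-\ell}F_j.$$

Apply Proposition 1 to each level-$\ell$ library, with $\mathcal G$ its native clusters, and sum over the libraries. With $Q=3c_0\lambda^3C(S+N)$, we obtain

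$$F_\ell\le Q+7\sum_{j=1}^{\ell-1}16^{j-\ell}F_j.$$

Since $7/15<1/2$, induction gives $F_\ell\le2Q$. Hence

$$r_{\ell-1}T_{\ell-1}=16m_0F_\ell/\delta\le32m_0Q/\delta.$$

Substituting in (9), using $H\le\lambda$ and summing over contexts proves (7).

For (8), put $\delta^*=\lambda^4\sqrt{KC(S+N)/n}$. If $\delta^*\ge1$, the bound $\mathcal R(n)\le n$ suffices. Otherwise the stated $H$ is at most $\lambda$ and gives $\delta^*/16<\delta\le\delta^*$, so (8) follows from (7). ∎

**Remark 2.** The tuning in (8) needs an upper bound $C$ on the number of clusters, as does [7]. Inequality (7) holds for all $C$ at once. Tuning as though $C=1$ therefore gives $\widetilde O(C\sqrt{K(S+N)n})$ with no knowledge of the clusters.

### D. A Lower Bound at Every Rank

We use the following fact from [12, Theorem 5.1 and its proof]. Let $T\ge a\ge2$ and $\gamma=\frac14\sqrt{a/T}$. Give a uniformly random one of $a$ Bernoulli arms the mean $\frac12+\gamma$, and give the others the mean $\frac12$. Over $T$ plays, every policy has expected regret at least $\sqrt{aT}/20$ against the best mean. For $D=1$ and $K=1$, the order of the next bound is known [6], [7].

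**Theorem 2.** Let $2\le C\le\min\{S,N\}$ and $n\ge KC(S+N)$. For all target ranks and every policy, some instance and trajectory satisfy

$$\mathcal R(n)\ge\tfrac1{60}\sqrt{KC(S+N)n}.$$

If all contexts must share one partition, the bound $\frac1{60}\sqrt{C(S+KN)n}$ holds.

*Proof:* Replacing rewards $y$ by $1-y$ exchanges ranks $D_k$ and $N+1-D_k$. We may thus assume $D_k\le(N+1)/2$ in each context.

Put $N'=\lceil(N+1)/2\rceil$ and take $2\le a\le N'$. Give $D_k-1$ fixed channels the constant reward one. Place the Bernoulli problem on $a$ other fixed channels, and give the rest the reward zero. The target is the best Bernoulli channel. A constant channel reveals nothing and has gap at least $\gamma$, so the cited bound still applies. It adds over independently drawn copies, because observations from other copies act only as extra randomness.

First take $a=N'$. Use independent copies for $C$ locations and all $K$ contexts, each visited $\lfloor n/(KC)\rfloor\ge a$ times. Let the other locations share the means of the first. The average regret is at least $\sqrt{KCNn}/40$.

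Next take $a=\min\{C,N'\}\ge C/2$. Use independent copies for all $SK$ location-context pairs, each visited $\lfloor n/(SK)\rfloor\ge a$ times. Each context has at most $a\le C$ distinct mean vectors. The average regret is at least $\sqrt{KCSn}/40$.

The larger of the two bounds gives the first claim. The first construction already has a common partition. Restricting the second to one context gives the second claim. ∎

Thus (8) is minimax optimal up to logarithmic factors. For a common partition it remains so when $K=O(1)$ or $S=O(N)$.

## VI. Polylogarithmic Regret in Balanced Networks

We now take the setting of [1, Theorem 2]. Locations arrive i.i.d. uniformly, independently of the context sequence, and each context has $C$ clusters of equal size. We assume that $C$ is known. All locations can then advance together, and Lemmas 2 and 3 are not needed.

**Algorithm 3: Allocation in a Balanced Network**

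Each location $s$ starts with center $z_s=0$ and any default channel. Put $q=\lceil3\lambda CN/S\rceil$. In phase $\ell=1,2,\dots$, put $r=r_{\ell-1}$, $\varepsilon=r_\ell/(28\lambda)$ and $m=2\lambda/\varepsilon^2$.

A *round* has $2Sm$ slots. In a round, each location makes at most one probe, starting at its first visit, and otherwise plays its default. A phase has five passes $b=0,\dots,4$, each of $q+2C$ rounds.

1. In pass $b$, location $s$ takes the unique $z\in\{z_s+jr:j=-2,\dots,2\}$ with $z/r\equiv b\pmod5$. Locations with the same $z$ form a *team*, with window $J=[z-2r,z+2r]$ and an empty pilot list.
2. In each of the first $q$ rounds, every location probes an independent uniform channel.
3. In each remaining round, every team looks for a *conflict*. This is a pair of members whose signatures agree within $4\varepsilon$ but whose line 2 results on some channel differ by more than $13\lambda\varepsilon$. If there is one, that channel becomes a pilot, and all members probe it to extend their signatures.
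4. After the pass with $z=z_s$, location $s$ forms a profile $p$. For $p_i$ it takes any line 2 result on channel $i$ from a member whose signature agrees with its own within $2\varepsilon$.

At the end of the phase, $s$ rounds $p_{(D)}$ to $r_\ell\mathbb Z$ to obtain its new center. Its new default is a channel with $p_i=p_{(D)}$. If a required result is missing, the policy continues arbitrarily.

**Theorem 3.** Let $\Delta_{k,c}$ be the smallest positive gap of cluster $c$ in context $k$, or $\infty$ if there is none. In the setting above, for all target ranks, Algorithm 3 satisfies

$$\mathcal R(n)=O\Big(\lambda^4(S+N)\sum_{k=1}^K\sum_{c=1}^C\frac1{\Delta_{k,c}}\Big).$$

*Proof:* Fix a context. We work on the event that $\Omega$ holds, every completed round visits each location at least $m$ times, and in every completed pass each cluster draws every channel in line 2. The second condition fails with probability at most $e^{-m/4}$ per location and round. The third fails with probability at most $e^{-3\lambda}$ per cluster, channel and pass. The total failure probability is at most $3/n$. Summed over contexts, failures cost $O(1)$, which is absorbed unless all gaps, and hence the regret, are zero.

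We claim that at the start of each phase, every location $s$ of cluster $c$ has $|z_s-\theta_c|\le r$ and a default of gap at most $2r$. This is clear for the first phase. Suppose it holds for phase $\ell$.

At a conflict, the two clipped mean vectors differ by at most $6\varepsilon$ on earlier pilots and by more than $12\lambda\varepsilon$ on the new one. By Lemma 1, a team cannot have $2C+1$ successive conflicts. So none remains at the end of a pass.

All locations of cluster $c$ have centers within $2r$ of $z_s$. They therefore belong to the team of $s$ in line 4, and their signatures agree with that of $s$ within $2\varepsilon$. For each channel $i$, one of them has probed $i$ in line 2. Its signature agrees within $4\varepsilon$ with that of the member supplying $p_i$. As there is no conflict,

$$\|p-[\mu_c]_J\|_\infty\le13\lambda\varepsilon+\varepsilon\le r_\ell/2.$$

The first two paragraphs of the proof of Lemma 5 now give the claim for phase $\ell+1$.

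Fix a location of cluster $c$ and write $\Delta=\Delta_{k,c}$. Each of its windows has $|z-\theta_c|\le3r$. By Lemma 4, its expected regret in a round is $O(rm)=O(\lambda^3/r)$. Summing geometrically, the phases with $r\ge\Delta/10$ cost $O((q+C)\lambda^3/\Delta)$.

If $r<\Delta/10$, the default has gap zero. A channel of gap $g\ge\Delta$ is at distance at least $g-5r\ge g/2$ from the window. By Lemma 4, probing it costs at most $g+32\lambda/g\le33\lambda/\Delta$. At most $\lambda$ phases start, since phase $\ell$ lasts more than $256^\ell$ slots. These phases thus cost $O((q+C)\lambda^2/\Delta)$.

Each cluster has $S/C$ locations, and $(S/C)(q+C)=O(\lambda(S+N))$. Summing over clusters and contexts completes the proof. ∎

**Remark 3.** With all positive gaps of order $\Delta$, Theorem 3 gives $\widetilde O(KC(S+N)/\Delta)$, with no $SN$ term and no condition on how the clusters differ. It does require $C$, and it has $\lambda^4$ where [1] has one logarithm. Its gain is therefore in the size of the network, and not in the limit $n\to\infty$ for a fixed network.

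## VII. Conclusion and Future Work

Up to logarithmic factors, allocating the $D$-th best channel over unknown clusters has the same minimax regret as allocating the best one. This holds for every rank and for arbitrary mobility that does not react to the allocations.

Our constants and logarithmic powers are large and have not been optimized. We leave open whether (8) is attainable for all ranks without a bound on $C$, and the exact dependence on $K$ for a common partition when $S\gg N$. Collisions between simultaneous users are also outside the present analysis.
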